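# Weighted Low Rank Approximation of Positive Semidefinite Matrices: Almost Linear Time for Bounded Weight Ratio and the Threshold for Subquadratic Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted low-rank approximation asks for a rank-$k$ matrix $X$ minimizing $\|W\circ(A-X)\|_F^2$. Li, Liang, Shi and Song asked for which dense $n\times n$ inputs this takes almost linear time, and treated inputs with few distinct rows and columns. We give a regime that needs no repetition: $A$ is any positive semidefinite matrix, and $W$ is any matrix with entries in $[1,\rho]$. Both are accessed only through entry queries. For fixed $k,\rho,\epsilon$, we compute a $(1+\epsilon)$-approximate solution of rank at most $k$ with $\widetilde O(n)$ real arithmetic operations. In general the algorithm makes $\widetilde O(nk\rho^4/\epsilon+\mathrm{poly}(k\rho/\epsilon))$ queries, and its time is exponential in $\mathrm{poly}(k\rho/\epsilon)$. We also prove that $\Omega(\min\{n^2,nk\rho^4/\epsilon\})$ queries are necessary when $\epsilon$ and $k/n$ are below an absolute constant. For fixed $k$ and fixed small $\epsilon$, a variant of the algorithm matches this bound for every $\rho$, up to logarithmic factors. The threshold for truly subquadratic query complexity is therefore $\rho=n^{1/4}$.

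## 1 INTRODUCTION

Weighted low-rank approximation [SJ03] fits a low-rank model to a matrix whose entries differ in reliability or importance.

**Definition 1.1.** Given $A,W\in\mathbb R^{n\times n}$, $k\in[n]$ and $\epsilon\in(0,1)$, a *$(1+\epsilon)$-approximate solution* is a pair $U,V\in\mathbb R^{n\times k}$ with
$$\|W\circ(A-UV^\top)\|_F^2\le(1+\epsilon)\,\mathrm{OPT},\qquad \mathrm{OPT}:=\inf_{\mathrm{rank}(X)\le k}\|W\circ(A-X)\|_F^2 .$$
Here $\circ$ is the entrywise product. A *query* at $(i,j)$ returns $A_{ij}$ and $W_{ij}$.

For an example, take attention with shared queries and keys, $A_{ij}=\exp(\langle q_i,q_j\rangle)$. This matrix is dense and positive semidefinite (PSD), and each entry is cheap to evaluate. The same holds for many kernel and covariance matrices. The weight $W_{ij}$ says how much the pair $(i,j)$ matters, and there is no reason for $W$ to have low rank.

The general problem is NP-hard [GG11]. The approximation schemes of [RSW16] assume that $W$ has low rank or few distinct columns, and they read the whole input. Li, Liang, Shi and Song [LLSS25] asked whether dense instances can be solved in almost linear time. Their result requires both $W$ and $W\circ A$ to consist of $n^{o(1)}$ repeated rows and columns. This leaves the following question.

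> *Can weighted low-rank approximation take almost linear time when $A$ and $W$ each have $\Theta(n^2)$ degrees of freedom, and at what point does a quadratic cost become unavoidable?*

We answer both parts for PSD matrices, in terms of the ratio $\rho$ between the largest and the smallest weight. Throughout, $\widetilde O$ and $\widetilde\Theta$ hide factors polylogarithmic in $n\rho/\epsilon$. Time counts real arithmetic operations (see Section 3).

**Theorem 1.2 (Main result).** Let $A\in\mathbb R^{n\times n}$ be PSD and let $W\in[1,\rho]^{n\times n}$ be arbitrary. Given $k,\rho,\epsilon$ and query access, a randomized algorithm outputs a $(1+\epsilon)$-approximate solution with probability at least $0.99$. It can be implemented in either of two ways.

- **Part 1.** It makes $\widetilde O(nk\rho^4/\epsilon+\mathrm{poly}(k\rho/\epsilon))$ queries and takes time $\widetilde O(n\cdot\mathrm{poly}(k\rho/\epsilon)+2^{\mathrm{poly}(k\rho/\epsilon)})$.
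- **Part 2.** It makes $\widetilde O(nk^3\rho^4/\epsilon^3)$ queries and takes time $\widetilde O(n\cdot 2^{\mathrm{poly}(k\rho/\epsilon)})$.

In particular, the time is $n^{1+o(1)}$ whenever $k\rho/\epsilon$ is at most a sufficiently small power of $\log n$. No incoherence, eigenvalue gap or bound on the entries of $A$ is assumed. Neither $W$ nor the output has to be symmetric.

**Theorem 1.3 (Lower bound).** There is a constant $c>0$ such that the following holds for $\epsilon\le c$, $k\le cn$ and $\rho\ge1$. Suppose an algorithm finds a $(1+\epsilon)$-approximate solution with probability at least $2/3$ for every PSD $A$ and every $W\in[1,\rho]^{n\times n}$. Then it makes $\Omega(\min\{n^2,\;nk\rho^4/\epsilon\})$ queries in the worst case.

So for $\epsilon\le c$ and $n\ge\mathrm{poly}(k\rho/\epsilon)$, the query bound of Part 1 is optimal in all four parameters, up to logarithms. Part 2 gives the optimal dependence on $\rho$ over its whole range.

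**Corollary 1.4 (Threshold).** For fixed $k$ and fixed $\epsilon\le c$, the query complexity for PSD $A$ and $W\in[1,\rho]^{n\times n}$ is $\widetilde\Theta(\min\{n^2,n\rho^4\})$. For $\rho=n^\gamma$, it is truly subquadratic if and only if $\gamma<1/4$.

If zero weights are allowed, Theorem 1.3 rules out relative error with $o(n^2)$ queries. A mixed guarantee still holds for every mask, including the causal mask.

**Corollary 1.5 (Arbitrary masks).** Let $A$ be PSD and $M\in[0,1]^{n\times n}$. In time $\widetilde O(n\cdot\mathrm{poly}(k/\epsilon)+2^{\mathrm{poly}(k/\epsilon)})$ one can find $\widehat X$ of rank at most $k$, in factored form, such that with probability at least $0.99$,
$$\|M\circ(A-\widehat X)\|_F^2\le\min_{\mathrm{rank}(X)\le k}\Big(\|M\circ(A-X)\|_F^2+\epsilon\|A-X\|_F^2\Big).$$

**Comparison with Previous Works.** The $n^{1+o(1)}$ bound of [LLSS25] assumes that $W$ has $r$ distinct rows and columns with $k^2r=O(\log n/\log\log n)$, and that $W\circ A$ has $n^{o(1)}$ distinct rows and columns. It allows zero weights and non-PSD matrices, so neither regime contains the other. Their regime needs the repetition pattern to be supplied: a matrix with one hidden nonzero entry and unit weights satisfies their assumptions and takes $\Omega(n^2)$ queries. The same example shows that the PSD assumption cannot simply be removed from Theorem 1.2.

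The closest algorithms are the unweighted ones of Musco and Woodruff [MW17] and Bakshi, Chepurko and Woodruff [BCW20], which give the query bound $\widetilde\Theta(nk/\epsilon)$ for $\rho=1$. Applied to a weighted instance, they guarantee only the factor $(1+\epsilon)\rho^2$. We know of no earlier $(1+\epsilon)$-approximation with $o(n^2)$ queries for unstructured weights, even when $k=1$ and $W\in\{1,2\}^{n\times n}$.

The difficulty is that $W\circ A$ need not be PSD, and the optimum has no spectral description. We use positivity only to initialize the algorithm and to sample entries of the weighted residual, at $O(n\rho^2)$ queries per sample. The optimal budget pays for only $\widetilde O(k\rho^2/\epsilon)$ such samples. We show that these suffice to clip the residual, entry by entry, below a known product distribution, while preserving near-optimal solutions. The clipped problem then reduces to a submatrix whose size does not depend on $n$.

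**Roadmap.** Section 2 reviews related work and Section 3 collects tools. Section 4 solves instances with few columns, and Section 5 reduces to that case. Sections 6 and 7 sample and clip the residual. Section 8 proves the upper bounds and Section 9 proves the lower bound.

## 2 RELATED WORK

### 2.1 Weighted Low Rank Approximation

Razenshteyn, Song and Woodruff [RSW16] obtain time $n^{O(k^2r/\epsilon)}$ for weights of rank $r$, and [BWZ19] treats a regularized objective. Alternating minimization has guarantees under incoherence and spectral assumptions [LLR16]. Other algorithms allow additive error and larger rank [BRW21, MMW21], or an output that need not have low rank [WY24]. We borrow from [RSW16] the idea of describing a solution by a small sketch of one factor.

### 2.2 Sublinear Algorithms for Positive Semidefinite Matrices

Bhattacharjee, Epperly, Musco and Tian [BEMT26] sample an entry of a PSD matrix proportionally to its square with $O(n)$ queries. Section 6 applies their rejection scheme after randomly pivoted Cholesky [CETW25, Epp26]. Zeroing entries that are large relative to their row and column norms is used for eigenvalue estimation in [BDD+24]. Here those norms are unknown, and the few samples we can afford may underestimate them badly. The principle that squared spectral error $(\epsilon/k)\mathrm{OPT}$ is accurate enough to locate a good solution appears in [BCW20]. Our lower bound modifies the hidden-block instance of [MW17].

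### 2.3 Sampling for Numerical Linear Algebra

We use residual sampling [FKV04, DRVW06], leverage-score regression [DMM06] and sensitivity sampling [FL11, VX12]. Section 5 is a sample compression argument [LW86], of the kind used to test dense graphs [GGR98]. We prove the weighted versions that we need.

## 3 PRELIMINARY

We assume exact real arithmetic, rounding, exact sampling from explicit distributions, and an exact singular value decomposition of an $a\times b$ matrix in $O(ab\min\{a,b\})$ time. Low-rank matrices are kept in factored form.

Put $w:=W\circ W$, $\kappa:=\rho^2$ and $\|M\|_W^2:=\sum_{i,j}w_{ij}M_{ij}^2$. Then $\|M\|_F\le\|M\|_W\le\sqrt\kappa\|M\|_F$. A single row or column is measured with its own weights. We write $\|M\|$ for the spectral norm, $\langle\cdot,\cdot\rangle$ for the unweighted inner product, and $P_{\mathcal V}$ for the orthogonal projector onto $\mathcal V$.

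The parameter $\delta$ always lies in $(0,1/10]$. The letter $C$ denotes a large absolute constant, which may depend on constants chosen before it. An event is *likely* if its failure probability can be made smaller than any prescribed constant by increasing these constants.

### 3.1 Instances and Sampling

An *instance* is a matrix $A\in\mathbb R^{m\times d}$, with $m,d\ge k$, together with weights $w_{ij}\in[1,\kappa]$. It need not be PSD. Its optimum $\mathrm{OPT}(A)$ is attained, because the weights are positive.

For a subspace $\mathcal V\subseteq\mathbb R^d$ of row vectors, let $\mathrm{Fit}_A(\mathcal V)$ be the unique minimizer of $\|A-X\|_W^2$ over matrices $X$ with rows in $\mathcal V$. Let $\mathrm{row}_A(\mathcal V)$ be the minimum value. Define $\mathrm{col}_A(\mathcal U)$ in the same way for matrices with columns in $\mathcal U\subseteq\mathbb R^m$.

Let $p$ be a distribution on $[d]$ with full support. A *sampling matrix* $S\in\mathbb R^{d\times N}$ from $p$ has independent columns, each equal to $e_j/\sqrt{Np_j}$ with probability $p_j$. We view $AS$ as an instance whose weights are the selected columns of $w$, without rescaling. Thus $\mathbb E\|MS\|_W^2=\|M\|_W^2$ and $\mathbb E\|MS\|_F^2=\|M\|_F^2$. All statements about columns also hold for rows, by transposition.

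**Definition 3.1 (Anchor).** An *anchor* for $A$ is a pair $(X_0,\Gamma)$ with $\mathrm{rank}(X_0)\le k$, $\Gamma>0$ and $\|E\|_W^2\le\Gamma$, where $E:=A-X_0$. Fix $k$-dimensional subspaces containing the row space and the column space of $X_0$. Let $\ell_j$ and $\ell'_i$, respectively, be the diagonal entries of their projectors. For $T\ge1$, a distribution $p$ is *$T$-dominating for the columns* if
$$\|E_{*,j}\|_W^2/\Gamma+\kappa\ell_j\le Tp_j\qquad\text{for all }j.$$

Note that $\mathrm{OPT}(A)\le\Gamma$ and $\sum_j\ell_j=k$. If the rows of $M$ lie in the row space of $X_0$, then
$$\|M_{*,j}\|_2^2\le\ell_j\|M\|_F^2.\tag{1}$$

**Lemma 3.2.** Let $S$ have $N$ columns sampled from a $T$-dominating distribution $p$. Fix $\mathcal U$ and put $F=\mathrm{col}_A(\mathcal U)$. Then
$$\Pr\big[\,|\mathrm{col}_{AS}(\mathcal U)-F|>\delta(F+\Gamma)\,\big]\le2e^{-\delta^2N/(12T)}.$$

*Proof.* Write $F=\sum_jf_j$, where $f_j$ is the cost of column $j$. We have $\|(I-P_{\mathcal U})X_0\|_F\le\sqrt F+\sqrt\Gamma$. Fitting column $j$ by $(P_{\mathcal U}X_0)_{*,j}$ and using (1) gives
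$$f_j\le2\|E_{*,j}\|_W^2+4\kappa\ell_j(F+\Gamma)\le4Tp_j(F+\Gamma).$$
So $\mathrm{col}_{AS}(\mathcal U)$ is an average of $N$ independent variables in $[0,4T(F+\Gamma)]$ with mean $F$. Bernstein's inequality gives the claim. ∎

### 3.2 Regression Tool

**Lemma 3.3 (Matrix Chernoff bound [Tro12]).** Let $Z$ be a sum of independent random PSD $k\times k$ matrices, each of norm at most $R$. Let $\mu=\lambda_{\min}(\mathbb EZ)$. Then $\Pr[\lambda_{\min}(Z)\le\mu/2]\le ke^{-\mu/(8R)}$.

The next lemma uses one column sample for all rows, although each row has its own weights.

**Lemma 3.4.** Let $\mathcal V\subseteq\mathbb R^d$ have dimension $k$, and let $p$ have full support with $p_j\ge(P_{\mathcal V})_{jj}/(2k)$. Let $S$ be sampled from $p$ with
$$s:=\lceil Ck\kappa\delta^{-1}\log(2k\kappa)\rceil$$
columns. The following two statements are likely to hold.

- We have $\|vS\|_2^2\ge\frac12\|v\|_2^2$ for all $v\in\mathcal V$.
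- The unique $X$ with rows in $\mathcal V$ and $XS=\mathrm{Fit}_{AS}(\mathcal VS)$ satisfies $\|A-X\|_W^2\le(1+\delta)\,\mathrm{row}_A(\mathcal V)$.

Computing $X$ reads $s$ columns of the instance and takes $(m+d)\,\mathrm{poly}(s)$ time.

*Proof.* Let $v_j\in\mathbb R^k$ collect the $j$-th coordinates of an orthonormal basis of $\mathcal V$, so that $\|v_j\|_2^2\le2kp_j$. The first statement follows from Lemma 3.3 with $R=2k/s$.

Let $D=A-\mathrm{Fit}_A(\mathcal V)$, and let $j_1,\dots,j_s$ be the sampled indices. Define
$$H_i=\sum_jw_{ij}v_jv_j^\top,\qquad \widehat H_i=\sum_{u}\frac{w_{ij_u}v_{j_u}v_{j_u}^\top}{sp_{j_u}},\qquad g_i=\sum_u\frac{w_{ij_u}D_{ij_u}v_{j_u}}{sp_{j_u}}.$$
Then $I\preceq H_i\preceq\kappa I$. The normal equations give $\mathbb Eg_i=0$, and hence $\mathbb E\|g_i\|_2^2\le(2k\kappa/s)\|D_{i,*}\|_W^2$.

Call row $i$ *bad* if $\widehat H_i\succeq H_i/4$ fails. When the first statement holds, $\widehat H_i\succeq I/2$ for every $i$. The excess cost of row $i$ is then
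$$g_i^\top\widehat H_i^{-1}H_i\widehat H_i^{-1}g_i\le8\|g_i\|_2^2+4\kappa\|g_i\|_2^2\,\mathbf 1[i\text{ bad}].\tag{2}$$

By Cauchy–Schwarz, $\|g_i\|_2^2\le2k\kappa\sum_uw_{ij_u}D_{ij_u}^2/(sp_{j_u})$. If $i$ is bad, it stays bad when the $u$-th term is omitted from $\widehat H_i$. This last event is independent of $j_u$. By Lemma 3.3, applied after conjugating by $H_i^{-1/2}$, it has probability at most $ke^{-s/(32k\kappa)}$. So the right side of (2) has expectation at most
$$\big(16k\kappa/s+8k^2\kappa^2e^{-s/(32k\kappa)}\big)\|D_{i,*}\|_W^2=O(\delta/C)\,\|D_{i,*}\|_W^2 .$$
Sum over $i$ and apply Markov's inequality. ∎

### 3.3 A Net of Subspaces

The anchor may be arbitrarily larger than the residual, so the size of our net must not depend on the norm of the anchor.

**Lemma 3.5.** Let $B_0\in\mathbb R^{m\times d}$ have rank at most $k$, and let $R>0$ and $\theta\in(0,1]$. There is a family $\mathcal N(B_0,R,\theta)$ of $k$-dimensional subspaces of $\mathbb R^d$ with the following properties.

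- It is indexed by a set of size $\exp(O(kd\log(2kd\kappa/\theta)))$ that does not depend on $B_0$.
- Every $k$-dimensional $\mathcal V$ with $\|B_0(I-P_{\mathcal V})\|_F\le R$ has a *partner* $\mathcal V'$ in the family such that, for every instance $B$ with $\|B-B_0\|_W\le R$,
$$\|\mathrm{Fit}_B(\mathcal V)-\mathrm{Fit}_B(\mathcal V')\|_W\le\theta R.$$

After $m\,\mathrm{poly}(d)$ preprocessing time, a member or a partner can be computed in $\mathrm{poly}(d)$ time.

*Proof.* Put $\eta=(\theta/(18\kappa))^2$. Choose $B_1\in\mathbb R^{k\times d}$ with $B_1^\top B_1=B_0^\top B_0$. An index is a pair of $k\times d$ matrices $V',Z'$ whose entries are multiples of $\eta/(8\sqrt{kd})$ in $[-1,1]$. Its subspace is the top $k$-dimensional right singular subspace of
$$M'=\begin{bmatrix}V'\\ B_1/R-Z'\end{bmatrix}.$$
All choices and ties are resolved by a fixed rule.

Given $\mathcal V$ with projector $P$, let the rows of $V$ be an orthonormal basis, and let $Z=B_1(I-P)/R$. Round the entries of $V$ and $Z$ toward zero to get an index $(V',Z')$. Let $\mathcal V'$ be its subspace, with projector $P'$.

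The matrix $M$ formed in the same way from $V$ and $Z$ has blocks $V$ and $B_1P/R$. So $M(I-P)=0$, and $\|M-M'\|_F\le\eta/4$. Optimality of $P'$ gives $\|M'(I-P')\|_F\le\eta/4$, and hence $\|M(I-P')\|_F\le\eta/2$. Since $P$ and $P'$ have equal rank, the upper block gives $\|P-P'\|=\|P(I-P')\|\le\eta/2$. The lower block gives
$$\|B_0(P-P')\|_F\le\|B_1P(I-P')\|_F+\|B_1(I-P)\|_F\,\|(I-P)P'\|\le\eta R .$$

Let $X=\mathrm{Fit}_B(\mathcal V)$ and $X'=\mathrm{Fit}_B(\mathcal V')$. Comparing with $B_0P$ and $B_0P'$ shows that both are within $3\sqrt\kappa R$ of $B$ in $\|\cdot\|_W$, and so within $4\sqrt\kappa R$ of $B_0$. We have
$$X-XP'=B_0(P-P')+(X-B_0)(P-P'),$$
so $\|X-XP'\|_W\le\zeta:=5\kappa\eta R$. Likewise $\|X'-X'P\|_W\le\zeta$. Therefore
$$\|B-XP'\|_W\le\|B-X\|_W+\zeta\le\|B-X'P\|_W+\zeta\le\|B-X'\|_W+2\zeta .$$
The Pythagorean theorem for $\|\cdot\|_W$ gives $\|XP'-X'\|_W^2\le12\zeta\sqrt\kappa R+4\zeta^2\le160\kappa^2\eta R^2$. Hence $\|X-X'\|_W\le18\kappa\sqrt\eta R=\theta R$. ∎

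## 4 WARMUP

We first solve instances with few columns, reading only a few of their rows.

**Lemma 4.1.** Let $B\in\mathbb R^{m\times N}$ have anchor $(B_0,\Gamma)$. A $k$-dimensional subspace $\mathcal V$ with $\mathrm{row}_B(\mathcal V)\le\mathrm{OPT}(B)+O(\delta)\Gamma$ can be found in either of two ways.

- **Part 1.** Given a $T$-dominating distribution for the rows, read $\mathrm{poly}(TN\kappa/\delta)$ entries and use time $m\,\mathrm{poly}(N)+2^{\mathrm{poly}(TN\kappa/\delta)}$. Success is likely.
- **Part 2.** Read all entries and use time $m\cdot2^{\mathrm{poly}(N\kappa/\delta)}$.

*Proof.* Let $\mathcal N=\mathcal N(B_0,2\sqrt\Gamma,\delta)$. Let $\mathcal V^*$ be a $k$-dimensional subspace containing the rows of an optimal solution. Then $\|B_0(I-P_{\mathcal V^*})\|_F\le2\sqrt\Gamma$, so $\mathcal V^*$ has a partner in $\mathcal N$. The partner has cost at most
$$\big(\sqrt{\mathrm{OPT}(B)}+2\delta\sqrt\Gamma\big)^2\le\mathrm{OPT}(B)+8\delta\Gamma.$$

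For Part 2, return the cheapest member of $\mathcal N$.

For Part 1, sample $\lceil CT\delta^{-2}kN\log(2kN\kappa/\delta)\rceil$ rows and return the member that is cheapest on the sample. By Lemma 3.2 and a union bound, it is likely that every member, of true cost $F$ say, has sampled cost within $\delta(F+\Gamma)$ of $F$. The claim follows because $\mathrm{OPT}(B)\le\Gamma$. ∎

## 5 FEW SAMPLED COLUMNS

A solution for a column sample may overfit that sample. We prevent this by replacing it with a solution that depends on far fewer columns.

**Lemma 5.1.** Let $A\in\mathbb R^{m\times d}$ have anchor $(X_0,\Gamma)$, and let $p$ be $T$-dominating for its columns. With $s$ as in Lemma 3.4, let $S$ be sampled from $p$ with
$$N:=\lceil CTks\,\delta^{-2}\log(Ts)\rceil$$
columns. Put $B=AS$ and $B_0=X_0S$. It is likely that $S$ has both of the following properties.

- The pair $(B_0,2\Gamma)$ is an anchor for $B$.
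- Given any $k$-dimensional $\mathcal V\subseteq\mathbb R^N$ with $\mathrm{row}_B(\mathcal V)\le\mathrm{OPT}(B)+\delta\Gamma$, a randomized procedure is likely to return $\mathcal U\subseteq\mathbb R^m$ with $\dim\mathcal U\le k$ and $\mathrm{col}_A(\mathcal U)\le\mathrm{OPT}(A)+O(\delta)\Gamma$.

The procedure uses $B_0$, reads $s$ columns of $B$, and takes $m\,\mathrm{poly}(N)$ time.

*Proof.* The variable $\|ES\|_W^2$ has mean at most $\Gamma$ and variance at most $T\Gamma^2/N$, so the first property is likely. By Lemma 3.2 for an optimal column space, it is also likely that $\mathrm{OPT}(B)\le\mathrm{OPT}(A)+2\delta\Gamma$.

**The procedure.** Let $P=P_{\mathcal V}$, and put $c_a=1+\lfloor NP_{aa}/k\rfloor$ for $a\in[N]$. Then $\sum_ac_a\le2N$, so the distribution proportional to $c$ satisfies the hypothesis of Lemma 3.4. Sample $S'\in\mathbb R^{N\times s}$ from it. Put $R=C\sqrt\Gamma$, and let $\mathcal V'$ be the partner of $\mathcal VS'$ in $\mathcal N(B_0S',R,\delta/\sqrt\kappa)$. Return the column space $\mathcal U$ of $\mathrm{Fit}_{BS'}(\mathcal V')$.

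**The output is good for $B$.** Suppose $S$ satisfies the two events in the first paragraph. Then
$$\mathrm{row}_B(\mathcal V)\le\mathrm{OPT}(A)+3\delta\Gamma\le2\Gamma,$$
and so $\|B_0(I-P)\|_F^2\le8\Gamma$. By Markov's inequality, it is likely that $\|(B-B_0)S'\|_W\le R$ and $\|B_0(I-P)S'\|_F\le R$. The conclusions of Lemma 3.4 for $B,\mathcal V,S'$ are likely too. In that case $\mathcal VS'$ has dimension $k$ and contains the rows of $B_0PS'$, so Lemma 3.5 applies to it.

The first conclusion of Lemma 3.4 gives $\Phi\in\mathbb R^{s\times N}$ with $\|\Phi\|\le\sqrt2$ and $vS'\Phi=v$ for all $v\in\mathcal V$. The second says that $X=\mathrm{Fit}_{BS'}(\mathcal VS')\Phi$ has cost at most $(1+\delta)\,\mathrm{row}_B(\mathcal V)$ on $B$. The matrix $X'=\mathrm{Fit}_{BS'}(\mathcal V')\Phi$ has its columns in $\mathcal U$, and
$$\|X-X'\|_W\le\sqrt{2\kappa}\cdot\delta R/\sqrt\kappa=O(\delta)\sqrt\Gamma.$$
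Therefore
$$\mathrm{col}_B(\mathcal U)\le\mathrm{OPT}(A)+O(\delta)\Gamma.\tag{3}$$

**No possible output overfits.** A *description* consists of $s$ positions in $[N]$, the $s$ corresponding integers $c_a\in[2N]$, the integer $\sum_ac_a\in[2N]$, and an index of the net. The logarithm of the number of descriptions is $O(s\log N+ks\log s)$.

Fix a description before $S$ is drawn. It determines $\mathcal U$ as a function of the draws of $S$ at the listed positions. Condition on those draws. At least $(1-\delta)N$ draws remain, and they are independent of $\mathcal U$. The listed positions contribute a nonnegative amount to $\mathrm{col}_B(\mathcal U)$. So Lemma 3.2 gives, except with probability $2e^{-\delta^2N/(24T)}$,
$$\mathrm{col}_B(\mathcal U)\ge(1-\delta)\big((1-\delta)\,\mathrm{col}_A(\mathcal U)-\delta\Gamma\big).\tag{4}$$
By the choice of $N$, it is likely that (4) holds for all descriptions at once. Combining (3) and (4) completes the proof. ∎

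## 6 SAMPLING THE RESIDUAL

In this section $A$ is PSD, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Put $\mu=\sum_{i>k}\lambda_i$ and $\tau^2=\sum_{i>k}\lambda_i^2$. Then $\mu\le\sqrt n\,\tau$ and $\tau^2\le\mathrm{OPT}$.

Randomly pivoted Cholesky [CETW25] starts from $A^{(0)}=A$. At step $u$ it picks $i$ with probability $A^{(u)}_{ii}/\mathrm{tr}A^{(u)}$ and sets
$$A^{(u+1)}=A^{(u)}-A^{(u)}_{*,i}A^{(u)}_{i,*}/A^{(u)}_{ii}.$$
A zero residual is left unchanged. Every $A^{(u)}$ is PSD. After $h$ steps, which take $O(nh)$ queries and $O(nh^2)$ time, we know the diagonal of $A^{(h)}$ and a factorization of $\widehat A:=A-A^{(h)}$, which has rank at most $h$.

We need a weak form of a theorem of Epperly [Epp26], and include a short proof.

**Lemma 6.1.** For $h=\lceil Ck\log(2k)\rceil$, it is likely that $\mathrm{tr}A^{(h)}\le2\mu$.

*Proof.* If $\mu=0$, then $A^{(k)}=0$. Suppose $\mu>0$. A sequence of $h$ pivots with index set $J$ has probability $\det(A_{J,J})/\prod_{u<h}\mathrm{tr}A^{(u)}$. The traces do not increase. For $u<k$ we have $\mathrm{tr}A^{(u)}\ge\lambda_{u+1}+\mu$, because $A-A^{(u)}$ has rank at most $u$. So if $\mathrm{tr}A^{(h)}>2\mu$, the denominator is at least $(2\mu)^{h-k}\prod_{i\le k}(\lambda_i+\mu)$.

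Let $\mathsf e_j$ be the $j$-th elementary symmetric polynomial. Over all sequences, the numerators sum to
$$h!\,\mathsf e_h(\lambda)\le h!\sum_{j=0}^k\mathsf e_j(\lambda_1,\dots,\lambda_k)\frac{\mu^{h-j}}{(h-j)!}\le h^k\mu^{h-k}\prod_{i\le k}(\lambda_i+\mu).$$
The failure probability is thus at most $h^k2^{k-h}$. ∎

**Lemma 6.2.** Assume that $\tau>0$ and $\mathrm{tr}A^{(h)}\le2\mu$. Let $X_0$ have rank at most $k$, and put $E=A-X_0$ and $\Gamma_0=\|E\|_W^2$. After $n\,\mathrm{poly}(k)$ preprocessing time, we can do the following, spending $\mathrm{poly}(k)\log(2n)$ time per query.

- Sample $(i,j)$ with probability $\pi_{ij}:=w_{ij}E_{ij}^2/\Gamma_0$, using $O(\kappa n)$ queries in expectation.
- Compute a number that lies in $[\Gamma_0,(1+\delta)\Gamma_0]$ with probability $1-\varphi$, using $O(\kappa n\delta^{-2}\log(2/\varphi))$ queries.

*Proof.* Let $Z=\widehat A-X_0$, so that $E=A^{(h)}+Z$. Since $A^{(h)}$ is PSD,
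$$E_{ij}^2\le q_{ij}:=2A^{(h)}_{ii}A^{(h)}_{jj}+2Z_{ij}^2 .$$
We have $\|Z\|_F\le\mathrm{tr}A^{(h)}+\|E\|_F$ and $\tau\le\|E\|_F$. Hence
$$Q:=\sum_{i,j}q_{ij}\le6(\mathrm{tr}A^{(h)})^2+4\|E\|_F^2\le28n\Gamma_0 .$$

We can compute $Q$ and sample from $q/Q$ without queries. The first term of $q$ is a product measure. For the second, store the Gram matrices of the two factors of $Z$ over dyadic intervals of indices. They give the mass of any dyadic rectangle, so we can sample by bisection.

As in [BEMT26], we now use rejection. Draw $(i,j)$ from $q/Q$, query it, and accept with probability $w_{ij}E_{ij}^2/(\kappa q_{ij})$. An accepted pair has law $\pi$. The acceptance probability is $\Gamma_0/(\kappa Q)\ge1/(28\kappa n)$. A Chernoff bound for the fraction of accepted trials gives the second claim. ∎

## 7 CLIPPING THE RESIDUAL

Drawing all $N$ columns of Lemma 5.1 by rejection would exceed the optimal query budget. This section uses $\widetilde O(k\kappa/\delta)$ draws to build distributions that can then be sampled without queries.

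Let $A$ be any $n\times n$ instance with anchor $(X_0,\Gamma)$ and $E\ne0$. Let $\pi_{ij}=w_{ij}E_{ij}^2/\|E\|_W^2$, with marginals $a_i=\sum_j\pi_{ij}$ and $b_j=\sum_i\pi_{ij}$. Set
$$\eta=\frac{\delta}{k\kappa},\qquad t=\Big\lceil\frac C\eta\log\frac2\eta\Big\rceil,\qquad L=\frac{3t}\eta,\qquad K=\frac{L^2}{\delta\eta}.$$
Draw independent pairs $(i_1,j_1),\dots,(i_t,j_t)$ from $\pi$, and read their rows and columns. Define the distributions
$$\alpha_i=\frac13\Big(\frac1t\sum_u\frac{\pi_{ij_u}}{b_{j_u}}+\frac{\ell'_i}k+\frac1n\Big),\qquad \beta_j=\frac13\Big(\frac1t\sum_u\frac{\pi_{i_uj}}{a_{i_u}}+\frac{\ell_j}k+\frac1n\Big).$$
Both can be computed from what was read, because the unknown normalization of $\pi$ cancels. The *clipped instance* is $\widetilde A=X_0+\widetilde E$, where
$$\widetilde E_{ij}=E_{ij}\cdot\mathbf 1\big[w_{ij}E_{ij}^2\le K\Gamma\alpha_i\beta_j\big].\tag{5}$$
It has the same weights as $A$, and each of its entries costs one query. Clipping may remove most of the residual. Nevertheless, solving the clipped instance is enough.

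**Theorem 7.1.** It is likely that every $X$ of rank at most $k$ with $\|\widetilde A-X\|_W^2\le\mathrm{OPT}(\widetilde A)+\delta\Gamma$ satisfies $\|A-X\|_W^2\le\mathrm{OPT}(A)+O(\delta)\Gamma$.

*Proof.* Call a matrix $M$ *admissible* if $M_{ij}^2\le\kappa\Gamma\pi_{ij}$ for all $i,j$. Any matrix obtained from $w\circ E$ by zeroing entries is admissible. Define the underestimated rows and columns by
$$\mathcal I=\{i:a_i>L\alpha_i\},\qquad \mathcal J=\{j:b_j>L\beta_j\}.$$
Then $\alpha(\mathcal I)\le1/L$ and $\beta(\mathcal J)\le1/L$. Write $M_{\mathcal I}$ for $M$ with the rows outside $\mathcal I$ set to zero.

**Step 1: a spectral bound.** Let $M$ be admissible, and suppose the support of each of its rows has $b$-mass at most $\xi$. For a unit vector $x$, Cauchy–Schwarz gives
$$\|Mx\|_2^2\le\xi\sum_i\sum_{j:\,b_j>0}\frac{M_{ij}^2x_j^2}{b_j}\le\xi\kappa\Gamma.\tag{6}$$

**Step 2: underestimated rows correlate weakly with low-rank matrices.** For each $i$, sort the columns with $b_j>0$ by decreasing $\pi_{ij}/b_j$, and take the shortest prefix of $b$-mass at least $\eta$. Call $i$ *unlucky* if no $j_u$ lies in this prefix. This has probability at most $e^{-\eta t}$. By Markov's inequality, it is likely that the unlucky rows have total $a$-mass at most $\eta$. Assume this and the corresponding event for columns. The rest of the proof is deterministic.

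We have $\pi_{ij_u}/b_{j_u}\le3t\alpha_i$ for every $u$. So if $i$ is not unlucky, the set $J_i=\{j:\pi_{ij}>3t\alpha_ib_j\}$ has $b$-mass less than $\eta$. For admissible $M$, split $M_{\mathcal I}$ into three parts.

- The part in unlucky rows has squared Frobenius norm at most $\eta\kappa\Gamma$.
- The part in the other rows with $j\in J_i$ has squared spectral norm at most $\eta\kappa\Gamma$, by (6).
- The remainder has squared Frobenius norm at most $3t\kappa\Gamma\alpha(\mathcal I)\le\eta\kappa\Gamma$.

Thus $\|M_{\mathcal I}\|\le3\sqrt{\delta\Gamma/k}$. For every $Y$ of rank at most $2k$, it follows that
$$|\langle M_{\mathcal I},Y\rangle|\le\sqrt{2k}\,\|M_{\mathcal I}\|\,\|Y_{\mathcal I}\|_F\le5\sqrt{\delta\Gamma}\,\|Y_{\mathcal I}\|_F.\tag{7}$$
The same holds for the columns in $\mathcal J$.

**Step 3: good solutions stay near the anchor on those rows.** Let $A^\circ$ be either $A$ or $\widetilde A$, and put $G=w\circ(A^\circ-X_0)$, which is admissible. Let $X$ have rank at most $k$ and satisfy $\|A^\circ-X\|_W^2\le\mathrm{OPT}(A^\circ)+\delta\Gamma$. Put $Y=X-X_0$. Since $(X_0,\Gamma)$ is an anchor for $A^\circ$, we have $\|Y\|_F\le3\sqrt\Gamma$.

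Let $P$ project onto the row space of $X$. Form $X'$ by replacing the rows of $X$ in $\mathcal I$ with those of $X_0P$, and put $Y'=X'-X_0$. Then $\mathrm{rank}(X')\le k$. The matrix $X_0(I-P)=-Y(I-P)$ has Frobenius norm at most $3\sqrt\Gamma$, and its columns lie in the column space of $X_0$. By the row version of (1),
$$\|Y'_{\mathcal I}\|_W^2\le9\kappa\Gamma\sum_{i\in\mathcal I}\ell'_i\le\frac{27k\kappa\Gamma}L\le9\delta\Gamma .$$
Comparing the costs of $X$ and $X'$ gives
$$\|Y_{\mathcal I}\|_W^2-2\langle G_{\mathcal I},Y\rangle\le\|Y'_{\mathcal I}\|_W^2-2\langle G_{\mathcal I},Y'\rangle+\delta\Gamma .$$
With $y=\|Y_{\mathcal I}\|_F/\sqrt{\delta\Gamma}$, inequality (7) yields $y^2-10y\le9+30+1$. Hence
$$\|Y_{\mathcal I}\|_F\le14\sqrt{\delta\Gamma}.\tag{8}$$
The same holds for the columns in $\mathcal J$.

**Step 4: comparing the objectives.** Let $M=w\circ(E-\widetilde E)$. For $X$ and $Y$ as in Step 3,
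$$\|A-X\|_W^2-\|\widetilde A-X\|_W^2=\|E\|_W^2-\|\widetilde E\|_W^2-2\langle M,Y\rangle .\tag{9}$$
By (7) and (8), the entries of $M$ in the rows $\mathcal I$ contribute at most $70\delta\Gamma$ to $|\langle M,Y\rangle|$. So do the remaining entries in the columns $\mathcal J$.

Every other nonzero entry of $M$ satisfies $\pi_{ij}>K\alpha_i\beta_j\ge(K/L^2)a_ib_j$. Within one row, such entries have $b$-mass at most $L^2/K=\delta\eta$. By (6), they form a matrix of spectral norm at most $\delta\sqrt{\Gamma/k}$. They therefore contribute at most $\sqrt{2k}\cdot\delta\sqrt{\Gamma/k}\cdot3\sqrt\Gamma\le5\delta\Gamma$.

In total, $|\langle M,Y\rangle|\le145\delta\Gamma$. Apply (9) to the matrix $X$ in the theorem and to an optimal solution for $A$, and subtract. This gives $\|A-X\|_W^2-\mathrm{OPT}(A)\le581\delta\Gamma$. ∎

## 8 RECOVER A SOLUTION

We first combine the preceding sections into one improvement step.

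**Lemma 8.1.** Let $A$ be PSD and assume the hypotheses of Lemma 6.2. Given an anchor $(X_0,\Gamma)$, one can compute $X$ of rank at most $k$ such that $\|A-X\|_W^2\le\mathrm{OPT}+\delta\Gamma$ with probability at least $0.999$. The cost is that of Part 1 or of Part 2 of Theorem 1.2, as we choose, with $\delta$ in place of $\epsilon$.

*Proof.* It suffices to achieve error $O(\delta)\Gamma$ and then rescale $\delta$. Expected costs become worst-case costs if we stop, and return $X_0$, after $C$ times the bound on the expectation.

**Proof of Part 1.** Draw $t$ samples by Lemma 6.2 and form $\alpha$, $\beta$ and $\widetilde A$. Put $T=K+3k\kappa$. Summing the threshold in (5) over $i$ shows that $\beta$ is $T$-dominating for the columns of $\widetilde A$. Sample $S$ from $\beta$ as in Lemma 5.1, and let $B=\widetilde AS$. We do not read $B$ in full.

By (5), $\|(\widetilde ES)_{i,*}\|_W^2\le K\Gamma\alpha_i$ for every $i$. The column space of $X_0S$ lies in that of $X_0$. Hence $\alpha$ is $T$-dominating for the rows of $B$, with anchor $(X_0S,2\Gamma)$. Now proceed as follows.

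1. Find a row space for $B$ by Part 1 of Lemma 4.1.
2. Turn it into a column space $\mathcal U$ for $\widetilde A$ by Lemma 5.1, and enlarge $\mathcal U$ to dimension $k$.
3. Compute $X$ with columns in $\mathcal U$ by the transposed Lemma 3.4, applied to $\widetilde A$.

Run Lemmas 3.4 and 5.1 with accuracy a small constant multiple of $\delta$, and Lemma 4.1 with a still smaller multiple. Then it is likely that $\|\widetilde A-X\|_W^2\le\mathrm{OPT}(\widetilde A)+\delta\Gamma$. Theorem 7.1 transfers this guarantee to $A$.

Drawing the $t$ samples and reading their rows and columns takes $O(\kappa nt)=\widetilde O(nk\kappa^2/\delta)$ queries. Steps 2 and 3 take $O(ns)=\widetilde O(nk\kappa/\delta)$ queries. Both $T$ and $N$ are $\mathrm{poly}(k\kappa/\delta)$ and do not depend on $n$. So Step 1 takes $\mathrm{poly}(k\kappa/\delta)$ queries, and its enumeration takes $2^{\mathrm{poly}(k\kappa/\delta)}$ time. All other work takes $\widetilde O(n\,\mathrm{poly}(k\kappa/\delta))$ time.

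**Proof of Part 2.** Here we do not clip. Let $\Gamma_0=\|E\|_W^2$ and $b_j=\|E_{*,j}\|_W^2/\Gamma_0$. By Lemma 6.2, we can sample from the mixture
$$p_j=\frac{b_j+\kappa\ell_j+1/n}{k\kappa+2}.$$
We cannot evaluate $p_j$ exactly, since $\Gamma_0$ is unknown. So first compute $\Gamma'\in[\Gamma_0,(1+\delta)\Gamma_0]$, and define $p'_j$ by replacing $\Gamma_0$ with $\Gamma'$. Reading column $j$ reveals $p'_j$, and $1\le p_j/p'_j\le1+\delta$.

Let $\Lambda=\mathrm{diag}\big(\sqrt{p_j/p'_j}\big)$, and consider the instance $A\Lambda$ with anchor $(X_0\Lambda,2\Gamma)$. The number $\ell_j$ is the maximum of $v_j^2/\|v\|_2^2$ over its subspace, so multiplying that subspace by $\Lambda$ at most doubles it. Thus $p$ is $T$-dominating with $T=2(k\kappa+2)$, and Lemma 5.1 has $N=\widetilde O(k^3\kappa^2/\delta^3)$.

For $S$ sampled from $p$, the columns of $A\Lambda S$ have the form $A_{*,j}/\sqrt{Np'_j}$, so we can compute them. The same holds for $X_0\Lambda S$. Read all $N$ columns, and apply Part 2 of Lemma 4.1 with accuracy a small multiple of $\delta$. Lemma 5.1 then gives $\mathcal U$ with
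$$\mathrm{col}_A(\mathcal U)\le\mathrm{col}_{A\Lambda}(\mathcal U)\le\mathrm{OPT}(A\Lambda)+O(\delta)\Gamma\le(1+\delta)\mathrm{OPT}+O(\delta)\Gamma .$$
Enlarge $\mathcal U$ to dimension $k$ and finish with the transposed Lemma 3.4, applied to $A$.

In expectation, only $N/(k\kappa+2)$ of the draws come from $b$, and each of them costs $O(\kappa n)$ queries. The total is therefore $O(nN)$ queries. The time is dominated by Lemma 4.1. ∎

**Proof of Theorem 1.2.** Compute $\widehat A$ as in Lemma 6.1. If $\tau=0$, then $A^{(h)}=0$ and $\widehat A=A$ has rank at most $k$. We detect this and return $\widehat A$.

Otherwise let $X_0$ be the best unweighted rank-$k$ approximation of $\widehat A$. It is likely that
$$\|A-X_0\|_F\le2\|A-\widehat A\|_F+\tau\le5\sqrt n\,\tau,$$
so $X_0$ has cost at most $25\kappa n\,\mathrm{OPT}$.

We store the current matrix together with an upper estimate $\Gamma$ of its cost, accurate to a factor $1.1$. In each of $\lceil C\log(2n\kappa)\rceil$ rounds, apply Lemma 8.1 with $\delta=0.01$ and estimate the cost of the result. Keep whichever matrix has the smaller estimate. By Lemma 6.2 with $\varphi$ inversely proportional to the number of rounds, it is likely that all estimates are correct.

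The stored $\Gamma$ never increases. After a successful round it is at most $1.1(\mathrm{OPT}+0.01\Gamma)$, which is less than $\Gamma/2$ whenever $\Gamma\ge3\,\mathrm{OPT}$. By Markov's inequality, at least half of the rounds succeed, except with probability $0.002$. In that case we end with $\Gamma\le3\,\mathrm{OPT}$.

A last application of Lemma 8.1, with $\delta=\epsilon/10$, gives cost at most $(1+\epsilon)\mathrm{OPT}$. The total failure probability is below $0.01$. Substituting $\kappa=\rho^2$ gives the stated bounds. ∎

**Proof of Corollary 1.5.** Put $\epsilon'=\epsilon/3$. Apply Part 1 of Theorem 1.2 with accuracy $\epsilon'$ and weights $w_{ij}=1+M_{ij}^2/\epsilon'$. For any $X$ of rank at most $k$, write $D=A-X$. Then
$$\|M\circ(A-\widehat X)\|_F^2\le(1+\epsilon')\big(\|M\circ D\|_F^2+\epsilon'\|D\|_F^2\big)\le\|M\circ D\|_F^2+\epsilon\|D\|_F^2 .\qquad∎$$

## 9 LOWER BOUND ON QUERIES

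The weights change the objective by a factor of at most $\rho^2$, yet they raise the query complexity by $\rho^4$. The second factor arises because one rank-one term can profitably cover about $\rho^2$ heavy blocks. Each block can then be smaller, and so harder to find.

**Proof of Theorem 1.3.** Let
$$g=\max\Big\{1,\big\lfloor\min\{\rho^2,\sqrt{\epsilon n/k}\}\big\rfloor\Big\},$$
and let $z\ge6$ be the least integer with $\Delta:=kg^2z(z-1)\ge24\epsilon n$. Then $kg^2\le cn$ and $z^2=O(1+\epsilon n/(kg^2))$, so $\Delta=O(cn)$. Also $g\ge\frac12\min\{\rho^2,\sqrt{\epsilon n/k}\}$, which gives
$$n^2/z^2=\Omega\big(\min\{n^2,\;nk\rho^4/\epsilon\}\big).\tag{10}$$
Take $c\le1/24$ small enough that $kgz\le\Delta\le n/2$.

**The instance.** Choose $kg$ disjoint subsets of $[n]$ of size $z$ uniformly at random, and call them blocks. Let $\mathcal H$ be the set of ordered pairs of distinct indices in a common block, so that $g|\mathcal H|=\Delta$. Let $A$ equal $1$ on $\mathcal H$ and on the diagonal, and $0$ elsewhere. It is PSD, being a direct sum of all-ones matrices. Let $w_{ij}=g\le\rho^2$ on $\mathcal H$, and $w_{ij}=1$ elsewhere. Then $\|A\|_W^2=n+\Delta$. Define
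$$\mathrm{gain}(X):=\|A\|_W^2-\|A-X\|_W^2=2\,\mathrm{tr}X+g\sum_{\mathcal H}(2X_{ij}-X_{ij}^2)-\sum_{\mathcal H^c}X_{ij}^2 .$$

**A good solution exists.** Divide the blocks into $k$ groups of $g$ blocks. Put $X_{ij}=1/3$ when $i$ and $j$ lie in blocks of the same group, and $X_{ij}=0$ otherwise. This matrix has rank $k$ and gain at least $\frac59\Delta-\frac19kg^2z^2\ge\Delta/3$. So every $(1+\epsilon)$-approximate solution has gain at least $\Delta/3-\epsilon(n+\Delta)\ge\Delta/4$.

**A good solution reveals many blocks.** Let $X$ have rank at most $k$ and gain at least $\Delta/4$. We have $2\,\mathrm{tr}X\le2\sqrt k\|X\|_F\le2k+\frac12\|X\|_F^2$, and $2k\le\Delta/12$. Also $2x-x^2/2\le2\min\{x,1\}$ for all real $x$. Hence
$$\frac\Delta6\le2g\sum_{\mathcal H}\min\{X_{ij},1\}-\frac12\sum_{\mathcal H^c}X_{ij}^2 .$$

This inequality has two consequences. First, $\sum_{\mathcal H^c}X_{ij}^2\le4\Delta$, so at most $2305\Delta$ entries of $X$ are at least $1/24$. Second, $\sum_{\mathcal H}\min\{X_{ij},1\}\ge|\mathcal H|/12$, so at least $|\mathcal H|/24$ of those entries lie in $\mathcal H$. They meet at least $kg/24$ blocks.

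Take an algorithm that makes at most $q$ queries. Extend it to query the positions where its output is at least $1/24$, stopping after $2305\Delta$ of them. It now makes at most $q'=q+2305\Delta$ queries. Say that a block is *hit* if one of its off-diagonal pairs is queried. The expected number of blocks hit is at least $\frac23\cdot\frac{kg}{24}=\frac{kg}{36}$.

**Blocks are hard to hit.** Fix the algorithm's randomness and all blocks but one. The remaining block is a uniform $z$-subset of at least $n/2$ indices. Until that block is hit, the execution agrees with the execution on the instance from which the block is omitted. The latter makes a fixed list of at most $q'$ queries. So the block is hit with probability at most $8q'z^2/n^2$.

Summing over the blocks gives $q+2305\Delta\ge n^2/(288z^2)$. Finally, $\Delta z^2\le2\Delta^2=O(c^2n^2)$. For small enough $c$ we get $q=\Omega(n^2/z^2)$, and (10) completes the proof. ∎

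Corollary 1.4 follows from this theorem, Part 2 of Theorem 1.2, and the option of reading every entry.

## 10 CONCLUSION

For PSD matrices and fixed rank, accuracy and weight ratio, weighted low-rank approximation takes almost linear time, with no other structure in the weights. For fixed rank and fixed small $\epsilon$, the query complexity grows as $n\rho^4$, up to logarithms, and becomes quadratic at $\rho=n^{1/4}$. Two questions remain open. One is whether the additive term in the query bound of Part 1 of Theorem 1.2 can be removed. The other is whether the threshold moves when $W$ is known in advance.

## 11 LIMITATIONS

The running time is exponential in $\mathrm{poly}(k\rho/\epsilon)$, so for polynomially large $\rho$ the threshold concerns queries and not time. The lower bound uses the fact that $W$, like $A$, must be queried. We work in exact real arithmetic and do not analyze bit complexity. Attention matrices with different queries and keys are generally not PSD and are not covered.

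## 12 SOCIETAL IMPACT

The results are mathematical and involve no data or deployed systems. We see no specific risk arising from them.

## REFERENCES

- [BCW20] A. Bakshi, N. Chepurko, D. P. Woodruff. Robust and sample optimal algorithms for PSD low-rank approximation. FOCS 2020.
- [BDD+24] R. Bhattacharjee, G. Dexter, P. Drineas, C. Musco, A. Ray. Sublinear time eigenvalue approximation via random sampling. Algorithmica, 2024.
- [BEMT26] R. Bhattacharjee, E. N. Epperly, C. Musco, A. Tian. Fast length-squared sampling for positive-semidefinite matrices. arXiv:2608.12503, 2026.
- [BRW21] A. Bhaskara, A. K. Ruwanpathirana, M. Wijewardena. Additive error guarantees for weighted low rank approximation. ICML 2021.
- [BWZ19] F. Ban, D. P. Woodruff, Q. Zhang. Regularized weighted low rank approximation. NeurIPS 2019.
- [CETW25] Y. Chen, E. N. Epperly, J. A. Tropp, R. J. Webber. Randomly pivoted Cholesky: practical approximation of a kernel matrix with few entry evaluations. Comm. Pure Appl. Math., 2025.
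- [DMM06] P. Drineas, M. W. Mahoney, S. Muthukrishnan. Sampling algorithms for $\ell_2$ regression and applications. SODA 2006.
- [DRVW06] A. Deshpande, L. Rademacher, S. Vempala, G. Wang. Matrix approximation and projective clustering via volume sampling. Theory of Computing, 2006.
- [Epp26] E. N. W. Epperly. A new analysis of the randomly pivoted Cholesky algorithm. arXiv:2608.20633, 2026.
- [FKV04] A. Frieze, R. Kannan, S. Vempala. Fast Monte-Carlo algorithms for finding low-rank approximations. J. ACM, 2004.
- [FL11] D. Feldman, M. Langberg. A unified framework for approximating and clustering data. STOC 2011.
- [GG11] N. Gillis, F. Glineur. Low-rank matrix approximation with weights or missing data is NP-hard. SIAM J. Matrix Anal. Appl., 2011.
- [GGR98] O. Goldreich, S. Goldwasser, D. Ron. Property testing and its connection to learning and approximation. J. ACM, 1998.
- [LLR16] Y. Li, Y. Liang, A. Risteski. Recovery guarantee of weighted low-rank approximation via alternating minimization. ICML 2016.
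- [LLSS25] C. Li, Y. Liang, Z. Shi, Z. Song. When can we solve the weighted low rank approximation problem in truly subquadratic time? AISTATS 2025.
- [LW86] N. Littlestone, M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
- [MMW21] C. Musco, C. Musco, D. P. Woodruff. Simple heuristics yield provable algorithms for masked low-rank approximation. ITCS 2021.
- [MW17] C. Musco, D. P. Woodruff. Sublinear time low-rank approximation of positive semidefinite matrices. FOCS 2017.
- [RSW16] I. Razenshteyn, Z. Song, D. P. Woodruff. Weighted low rank approximations with provable guarantees. STOC 2016.
- [SJ03] N. Srebro, T. Jaakkola. Weighted low-rank approximations. ICML 2003.
- [Tro12] J. A. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
- [VX12] K. Varadarajan, X. Xiao. On the sensitivity of shape fitting problems. FSTTCS 2012.
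- [WY24] D. P. Woodruff, T. Yasuda. Reweighted solutions for weighted low rank approximation. ICML 2024.
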